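# Covering a Set of Sequences with Patterns by Repeated Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brāzma, Ukkonen and Vilo showed that the shortest description of $n$ strings by a collection of candidate patterns can be approximated within a factor $\log n$, in time $O(\log n)$ times the number of pattern–string matches. We give a simpler proof, in which no best pattern is ever selected. The algorithm scans the candidates $O(\log n)$ times, in any order, and accepts any group of strings whose compression ratio reaches the current threshold. It needs only arrays, and its analysis is one short lemma. With running sums the algorithm takes linear time, which also gives their theorem on substring patterns.

**Keywords:** pattern discovery, MDL, weighted set cover, threshold algorithms

## 1. Introduction

A family of related sequences, such as proteins with a common function, need not share a single motif. It is then natural to describe the family by several patterns, each responsible for a part of it. Brāzma, Ukkonen and Vilo [BUV95], following [KMU95], judge such a collection by the Minimum Description Length (MDL) principle. They count the bits needed to send the patterns and then the sequences with the help of the patterns. Their main result is that the shortest description can be efficiently approximated within a logarithmic factor. It is stated for a given set of candidate patterns [BUV95, Theorem 4] and for the class of all substring patterns [BUV95, Theorem 3].

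Their proof adapts the greedy set cover algorithm of Chvátal [Chv79], which Hochbaum [Hoc82] had extended to facility location. The simplest earlier proof that we know is a streamlined form of this argument, and it has two parts. For the approximation factor, one orders the strings of each optimal group by the time at which they are covered and bounds the price charged to each of them. A compact version is in [NS18, Section 4]. For the running time, one must find the best pattern again after every step, using inverted lists, counters and a priority queue. Even this needs a further adjustment, since a heap of $K$ candidates costs $\log K$ per update and the theorem allows only $\log n$. The local search proof of Gupta, Lee and Li [GLL23] for set cover is also short, but its time bound is only polynomial.

In this paper we remove both the selection of a best pattern and the ordered charging. We compare the length of a group of strings sent with a common pattern to their total length when each is sent alone. This compression ratio is at most $n$, and every string by itself attains ratio $1$. Thus, however much the code lengths vary, it suffices to lower a threshold from $n$ to $1$ and accept whatever reaches it. The approximation factor follows from one potential function, and the running time from counting scans.

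The ingredients come from earlier work. Decreasing thresholds were used for set cover by Cormode, Karloff and Wirth [CKW10]. On unweighted set cover our algorithm becomes the progressive greedy algorithm of Chakrabarti and Wirth [CW16], and summing over the thresholds goes back to Lovász [Lov75]. Measuring progress against a trivial solution is the relative greedy method of Zelikovsky [Zel96]. Nutov and Shalom [NS18] apply it to covering and facility location, valuing an element through its cheapest individual cover, but they still select a best group at each step. Forming a group from the elements whose value exceeds their cost appears in Young [You00]. Our contribution is the combination: the individual values confine the thresholds to $[1,n]$, and a fixed threshold makes selection unnecessary.

Section 2 recalls the encoding. Section 3 states the theorems and proves the general one. Section 3.1 treats substring patterns, and Section 3.2 is a supplement on the base of the logarithm.

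## 2. Relations between covers and compression ratios

Fix a finite alphabet $\Sigma$. A *regular pattern* is a nonempty string over $\Sigma\cup\{*\}$. It *matches* the strings obtained by substituting words for its stars. A *substring pattern* has the form $*\varepsilon*$ with $\varepsilon\in\Sigma^+$.

Let $A=\{\alpha_1,\ldots,\alpha_n\}$ be a set of strings of total length $N$. A *cover* $\Omega$ of $A$ is a collection of *blocks* $(\pi,B)$ such that the sets $B$ partition $A$ and each $\pi$ matches all strings of its set $B$. By equations (11)–(14) of [BUV95], its description length is

$$M(\Omega)=\kappa_0+\sum_{(\pi,B)\in\Omega}\Big(w(\pi)+\sum_{\alpha\in B}\big(\ell_2(\alpha)-u(\pi)\big)\Big),$$

$$w(\pi)=\ell_1(\pi)+\kappa_1,\qquad u(\pi)=\ell_2(\pi)-\kappa_2N_*(\pi).$$

Here $\ell_1$ and $\ell_2$ are the code lengths of characters in patterns and in substitutions, extended additively to strings. They are positive on $\Sigma$, with $\ell_1(*)\ge0$ and $\ell_2(*)=0$. The positive constants $\kappa_0,\kappa_1,\kappa_2$ pay for delimiters, and $N_*(\pi)$ counts the stars of $\pi$. The encoding is fixed. Lengths are in bits and $\log$ has base 2. We let a pattern occur in several blocks, since merging such blocks at the end only shortens the description.

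A *set of hypotheses* is a list $\Theta=\{(\pi_i,F_i)\mid i=1,\ldots,K\}$, where $\pi_i$ matches all strings of the nonempty set $F_i\subseteq A$ and the union of the $F_i$ is $A$. Put $size(\Theta)=\sum_i|F_i|$, so that $n,K\le size(\Theta)$. Let $M_{opt(\Theta)}$ be the least length of a cover by blocks $(\pi_i,B)$ with $B\subseteq F_i$. Let $M_{opt}$ be the least length of a cover by arbitrary substring patterns.

For $\alpha\in F_i$ and $S\subseteq F_i$ write

$$d_i(\alpha)=\ell_2(\alpha)-u(\pi_i),\qquad m_i(S)=w(\pi_i)+\sum_{\alpha\in S}d_i(\alpha).$$

Thus $M(\Omega)$ is $\kappa_0$ plus the sum of the *block lengths* $m_i(B)$. The letters of $\pi_i$ form a subsequence of $\alpha$, so $d_i(\alpha)\ge0$. Hence $m_i$ is positive and monotone under inclusion.

As in [BUV95], arithmetic on code lengths has unit cost, and the values of $u$ and $w$ come with the hypotheses. (If the numbers $\ell_2(\alpha)$ are not supplied, use $\max\{u(\pi_i)\mid\alpha\in F_i\}$ in their place and move the nonnegative differences into $\kappa_0$.)

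The cost of sending a string alone, and of sending the strings of a set one by one, are

$$c(\alpha)=\min\{m_i(\{\alpha\})\mid\alpha\in F_i\},\qquad c(S)=\sum_{\alpha\in S}c(\alpha).$$

For $\alpha\in S\subseteq F_i$ we have $c(\alpha)\le m_i(S)$. Therefore

$$c(S)\le |S|\cdot m_i(S), \tag{1}$$

that is, the *compression ratio* $c(S)/m_i(S)$ is at most $|S|$.

## 3. MDL approximation by repeated scans

We prove Theorems 3 and 4 of [BUV95] in the following form, without their additive term $O(1)$. We assume $n\ge2$, since for $n=1$ the factor $\log n$ vanishes.

**Theorem 1** *Given a set $A$ of nonempty strings, a substring pattern cover $\Omega$ with*

$$M(\Omega)\le M_{opt}\cdot\log n$$

*can be found in time $O(nN)$.*

**Theorem 2** *Given $A$ and a set of hypotheses $\Theta$, a cover $\Omega$ with*

$$M(\Omega)\le M_{opt(\Theta)}\cdot\log n$$

*can be found in time $O(size(\Theta)\cdot\log n)$.*

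Corollaries 1 and 2 of [BUV95] use the general theorem only as a subroutine, so they carry over.

Both theorems use the following algorithm, with thresholds $n=t_0>t_1>\cdots>t_R=1$.

```
Scan(A, Θ)
    compute c(α) for all α ∈ A;   U ← A;   Ω ← ∅
    for j = 1 to R do                              (round j)
        for i = 1 to K do
            B ← { α ∈ F_i ∩ U  |  c(α) ≥ t_j · d_i(α) }
            if c(B) ≥ t_j · m_i(B) then            (accept B)
                Ω ← Ω ∪ {(π_i, B)};   U ← U − B
    return Ω
```

Store $c$ and $U$ as arrays. Computing $c$ takes one scan of $\Theta$, and so does each round. The running time is therefore $O(R\cdot size(\Theta))$.

**Lemma 1** *`Scan` returns a cover $\Omega$ with $M(\Omega)\le\rho\cdot M_{opt(\Theta)}$, where*

$$\rho=1+\sum_{j=1}^{R}\Big(\frac{t_{j-1}}{t_j}-1\Big).$$

*Proof.* We claim that at the end of round $j$,

$$c(S)<t_j\,m_i(S)\qquad\text{for all $i$ and all } S\subseteq F_i\cap U. \tag{2}$$

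Indeed,

$$c(S)-t_jm_i(S)=\sum_{\alpha\in S}\big(c(\alpha)-t_jd_i(\alpha)\big)-t_jw(\pi_i).$$

The set $B$ tried for $\pi_i$ in this round consisted of all then uncovered strings of $F_i$ whose summand is nonnegative. If $B$ was rejected, the expression is negative for $B$, and it is no larger for $S$. If $B$ was accepted, only negative summands remain for $S$. This proves (2).

Since $t_R=1$, a string left in $U$ at the end would satisfy $c(\alpha)<m_i(\{\alpha\})$ whenever $\alpha\in F_i$, contrary to the definition of $c$. So $\Omega$ is a cover.

Put $m^*=M_{opt(\Theta)}-\kappa_0$. Sum (2) over the blocks $(\pi_i,B^*)$ of an optimal cover, taking $S=B^*\cap U$. As $m_i$ is monotone,

$$c(U)\le t_j\,m^*\qquad\text{at the end of round } j. \tag{3}$$

By (1), this also holds at the start, with $j=0$.

Now let $t$ be the current threshold, initially $t_0$, and consider

$$\Phi=(\text{total length of the accepted blocks})+c(U)/t.$$

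At the start $\Phi\le m^*$ by (3). Accepting a block changes $\Phi$ by $m_i(B)-c(B)/t\le0$. Lowering $t$ from $t_{j-1}$ to $t_j$ adds

$$c(U)\Big(\frac1{t_j}-\frac1{t_{j-1}}\Big)\le m^*\Big(\frac{t_{j-1}}{t_j}-1\Big),$$

again by (3). Hence at the end $M(\Omega)=\kappa_0+\Phi\le\kappa_0+\rho m^*\le\rho M_{opt(\Theta)}$. ∎

*Proof of Theorem 2.* Take $t_j=\max(1,\tfrac89t_{j-1})$ until $1$ is reached. Since $(9/8)^6>2$, there are $R\le6\log n+1$ rounds, which gives the time bound. Moreover,

$$\rho\le1+\tfrac18R\le\tfrac98+\tfrac34\log n,$$

which is at most $\log n$ for $n\ge23$.

For $n$ below any fixed bound, an optimal cover can be found in time $O(size(\Theta))$. For each of the boundedly many sets $S\subseteq A$, scan $\Theta$ for the least $m_i(S)$ with $S\subseteq F_i$, and then try all partitions of $A$. ∎

### 3.1 Substring patterns

For Theorem 1 we show that `Scan` can run in linear time and that $O(N)$ hypotheses suffice. From here on, rounding a quotient to an integer counts as an arithmetic operation.

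**Lemma 2** *With the thresholds $t_j=n-j/2$, $j=0,\ldots,2n-2$, `Scan` can be run in time $O(size(\Theta))$.*

*Proof.* For each $i$, keep the current set $B_i=\{\alpha\in F_i\cap U\mid c(\alpha)\ge t_jd_i(\alpha)\}$ as a doubly linked list, together with the sums $c(B_i)$ and $m_i(B_i)$.

A string $\alpha\in F_i$ enters $B_i$, if still uncovered, at the start of round $\max(1,\lceil2n-2c(\alpha)/d_i(\alpha)\rceil)$, or round 1 if $d_i(\alpha)=0$. So the pairs $(i,\alpha)$ can be distributed to their rounds in advance, discarding those that fall after the last round. A string leaves its lists only when it is covered, and it keeps pointers to its entries for this purpose. Each pair therefore costs constant time.

A test now also takes constant time. By (1) it fails whenever $t_j>|F_i|$, so hypothesis $i$ needs at most $2|F_i|$ tests. To skip the others, bucket sort the hypotheses by decreasing $|F_i|$ at the outset, and end round $j$ at the first $i$ with $|F_i|<t_j$. ∎

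We use the *suffix automaton* of a text $T$ [BBH+85; CHL07, Chapter 5]. It is an acyclic deterministic automaton with $O(|T|)$ states and transitions, and it can be built in time $O(|T|\log\sigma)$ over an alphabet of size $\sigma\ge2$. The words readable from its initial state are exactly the substrings of $T$. Of two words leading to the same state, one is a suffix of the other.

**Lemma 3** *In time $O(nN)$ one can construct a set $\Theta$ of $O(N)$ substring hypotheses with $M_{opt(\Theta)}=M_{opt}$.*

*Proof.* Build the automaton of $T=\alpha_1\#_1\cdots\alpha_n\#_n$, where the $\#_h$ are distinct new characters. Then $|T|\le2N$. Suppose that $\varepsilon\in\Sigma^+$ leads to a state $v$. It occurs in $\alpha_h$ if and only if some word of $\Sigma^*\#_h$ can be read from $v$. Thus the set $F_v$ of strings containing $\varepsilon$ depends only on $v$. One backward search for each $h$ finds all these sets in total time $O(nN)$.

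For $l\ge1$ give each letter $a$ the weight $\ell_1(a)-l\,\ell_2(a)$, and let $\varepsilon_{v,l}$ be a lightest word of $\Sigma^+$ leading to $v$. The length of a block $(*\varepsilon*,B)$ with $|B|=l$ is the weight of $\varepsilon$ plus a term depending only on $B$. So we may replace $\varepsilon$ by $\varepsilon_{v,l}$ without lengthening the block.

Let $l_0$ be the least $l$ for which all letter weights are negative, a constant of the encoding. For every $l\ge l_0$, the word $\varepsilon_{v,l}$ is the longest word of $\Sigma^+$ leading to $v$, because the others are its suffixes. Hence the $O(N)$ hypotheses $(*\varepsilon_{v,l}*,F_v)$ with $l\le l_0$ suffice.

For each such $l$, one pass over the automaton in topological order finds all the lightest paths, with their values of $u$ and $w$, in time $O(N)$. We store the paths by back pointers and spell out only the patterns of the final cover. Their total length is $O(N)$. ∎

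*Proof of Theorem 1.* The hypotheses of Lemma 3 have $size(\Theta)=O(nN)$, so Lemma 2 gives the time bound. For its thresholds,

$$\rho=1+\frac12+\cdots+\frac1{2n-1}\le1+\ln 2n,$$

which is at most $\log n$ for $n\ge64$. Smaller instances are solved exactly, as in the proof of Theorem 2. ∎

### 3.2 Natural logarithms

The proofs of both theorems are complete. However, the approximation argument of [BUV95] ends with a display that has $\ln n$ in place of $\log n$, although the factor it derives is the slightly larger harmonic number $H(n)$. We show that this stronger reading is true as well.

**Proposition 1** *For $n\ge3$, Theorems 1 and 2 hold with the approximation factor $\ln n$.*

*Proof.* Solve instances with $n<441$ exactly. For the others, run `Scan` as in Lemma 2. Let $s_1>\cdots>s_k$ be the thresholds of the rounds in which something is accepted. By (1), a block accepted at threshold $s_h$ has at least $s_h$ strings, so $\sum_{h=1}^k s_h\le n$.

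Let $t$ in the potential $\Phi$ run through these thresholds only. By (3), $c(U)\le(s_h+\frac12)m^*$ when the round with threshold $s_h$ begins. Thus $\Phi/m^*$ starts at no more than $1+\frac1{2s_1}$, and the step from $s_h$ to $s_{h+1}$ adds at most

$$1-\frac{s_{h+1}}{s_h}+\frac1{2s_{h+1}}-\frac1{2s_h}.$$

Put $s_{k+1}=1$ and $z_h=\sqrt{s_{h+1}/s_h}\in(0,1]$. The inequality $-\ln z\ge(1-z)+\frac12(1-z)^2$ on $(0,1]$ gives $1-z^2\le-2\ln z-2(1-z)^2$. So at the end

$$\frac{\Phi}{m^*}\le\frac32+\sum_{h=1}^k(1-z_h^2)\le\frac32+\ln s_1-2\sum_{h=1}^k(1-z_h)^2.$$

By the Cauchy–Schwarz inequality,

$$n\sum_{h=1}^k(1-z_h)^2\ge\Big(\sum_{h=1}^k\sqrt{s_h}\,(1-z_h)\Big)^2=(\sqrt{s_1}-1)^2\ge s_1-2\sqrt n.$$

Together with $\ln(2s_1/n)\le2s_1/n-1$, this yields

$$\frac{\Phi}{m^*}\le\frac32+\ln s_1-\frac{2s_1}{n}+\frac4{\sqrt n}\le\ln n+\frac12-\ln2+\frac4{\sqrt n}.$$

The right side is below $\ln n$, since $4/\sqrt n\le4/21<\ln2-\frac12$. Hence $M(\Omega)=\kappa_0+\Phi\le M_{opt(\Theta)}\ln n$. For substring patterns, apply this to the hypotheses of Lemma 3. ∎

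## 4. Conclusions

The logarithmic approximation of the best pattern cover follows from the fact that the useful compression ratios lie between $1$ and $n$. For a given set of hypotheses the proof consists of inequality (1), Lemma 1 and a choice of thresholds. For substring patterns one automaton, built once, replaces the repeated suffix tree constructions and color set size computations [Hui92] of the original proof. Exhaustive search serves only to obtain the stated factors for small $n$, and Lemma 1 holds without it.

Apart from Lemma 3, we used only that $\kappa_0\ge0$, $w(\pi_i)>0$ and $d_i(\alpha)\ge0$. The argument therefore applies also to the exact message lengths of PROSITE patterns, when these are supplied with the hypotheses, and to weighted set cover and facility location.

The greedy analysis gives one refinement that the theorems do not state and that we have not proved for `Scan`: its logarithmic factor multiplies only the lengths of the patterns. It would be interesting to obtain this refinement in linear time by an equally short argument.
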